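# Equilibrium Programming Using Proximal-Like Algorithms with Random Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flåm (1995) proved that a prediction–update proximal method solves equilibrium problems of saddle type, provided the defining function obeys a Lipschitz-type bound on its mixed second differences. We dispense with that bound by drawing the step sizes at random, independently of the past. Our setting is a compact convex set in finite dimensions, a continuous function that is convex and uniformly Lipschitz in its second argument, and a strongly convex Bregman function with Lipschitz gradient.

One fixed Pareto rule makes the otherwise unchanged method converge almost surely on a class that includes all Lipschitz convex–concave saddle problems, smooth or not. If the update step is shortened by a factor of order $1/\log\log k$, the same rule serves every Lipschitz problem of saddle type. A rule depending on a modulus of continuity, again with shortened updates, serves all remaining problems of saddle type. In contrast, a single Lipschitz problem defeats every nonincreasing sequence of prediction steps in $(0,1]$, however the updates are shortened.

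**Key words:** Equilibrium problems, extragradient method, Bregman functions, nonsmooth saddle functions, random step sizes.

## 1. INTRODUCTION

Let $X$ be a nonempty compact convex subset of an $n$-dimensional Euclidean space $E$. We seek an *equilibrium*, that is, a point with

$$x^*\in\operatorname{argmin}\{F(x^*,x):x\in X\}.\tag{1.1}$$

We always assume that $F:X\times X\to\mathbb R$ is continuous, and that each $F(x,\cdot)$ is convex and $M$-Lipschitz, with $M>0$ independent of $x$. Kakutani's theorem then gives the following.

**Proposition 1** (Existence; Flåm 1995, Proposition 1). *Problem (1.1) has a solution.*

**Definition** (Flåm 1995). *The problem is of **saddle type** if*

$$F(x,x^*)\le F(x,x)\quad\text{for all }x\in X\text{ and all equilibria }x^*.\tag{1.2}$$

The method of Flåm (1995), see also Flåm & Antipin (1997), solves two regularized subproblems per stage. Its analysis turns on the mixed difference

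$$W_F(x,y,u):=F(x,u)-F(x,y)-F(y,u)+F(y,y).$$

The main result there, Theorem 2, assumes a Lipschitz-type condition that implies the case $\nu=1$ of

$$W_F(x,y,u)\le\Lambda\,(\|y-x\|+\|u-y\|)^{1+\nu}\quad\text{for all }x,y,u\in X.\tag{1.3}$$

It also restricts the steps in terms of the constant in that condition. Up to constants, (1.3) with $\nu=1$ is the condition of Mastroeni (2003), which has become standard for this method. For nonsmooth $F$, however, $W_F$ may be of first order in the increments.

Our aim is to prove convergence of the iterates without (1.3), and without line searches, subgradient steps or averaging. One class of functions will require no change in the subproblems.

**Definition.** *$F$ is **decomposable** if $F=K+H$, where $K$ is Lipschitz on $X\times X$, concave in its first argument and convex in its second, and $H$ satisfies (1.3) for some $\Lambda,\nu>0$.*

The algorithm need not know the decomposition. For problems of saddle type, and strongly convex Bregman functions with Lipschitz gradient, we show the following.

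- If $F$ is decomposable, Flåm's process converges almost surely under one random step rule, the same for all problems and dimensions (Theorem 1).
- With a shortened update step, that rule works for every Lipschitz $F$. A rule built from a modulus of continuity works with no further assumption on $F$ (Theorem 2).
- No nonincreasing steps in $(0,1]$, even adaptively chosen ones, work for all Lipschitz $F$ (Proposition 2).

Strong convexity of the Bregman function was not assumed by Flåm (1995). Our conclusions hold with probability one, and we claim no rate of convergence.

The proofs rest on one observation. The relevant mixed differences can be large at every scale somewhere in $X$, but at any given point convexity allows them to be large at only a few scales. Suitably spread random steps give those scales little weight.

Section 2 gives examples. Section 3 states the algorithms and compares them with earlier work. Section 4 contains the proofs.

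## 2. EXAMPLES

**Convex–concave saddle problems.** Let $X=X_1\times X_2$ and $F(x,y)=\Phi(y_1,x_2)-\Phi(x_1,y_2)$, with $\Phi$ Lipschitz and convex–concave. Since $F(x,y)=-F(y,x)$, the problem is of saddle type. It is decomposable with $K=F$.

Here (1.3) may fail for every $\nu>0$. Let $X_1=X_2$ be the unit disc, and put $t_j=4^{-j}$ for $j\ge2$. Choose unit vectors $e_j$ so that the caps $\{\xi\in X_1:\langle\xi,e_j\rangle\ge1-t_j\}$ are disjoint. This is possible because their angular widths, at most $\pi\sqrt{2t_j}$, sum to less than $2\pi$. Set

$$p_j(\xi)=\max\Big\{0,\;1-\frac{1-\langle\xi,e_j\rangle}{t_j}\Big\},\qquad \Phi(\xi,\zeta)=\sum_jt_j\big[p_j(\xi)-p_j(\zeta)+p_j(\xi)p_j(\zeta)\big].$$

Each $p_j$ is convex with values in $[0,1]$, so $\Phi$ is convex–concave. Since the caps are disjoint, $\Phi$ is $2$-Lipschitz in each variable. With $e_j'=(1-t_j)e_j$, the points $x=(e_j,e_j)$, $y=(e_j',e_j)$, $u=(e_j,e_j')$ satisfy

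$$W_F(x,y,u)=t_j=\|y-x\|=\|u-x\|.$$

Thus $W_F$ has no uniform bound of smaller order than the increments. ∎

**Noncooperative games.** Let $X=\prod_iX_i$ and $F(x,y)=\sum_if_i(x_{-i},y_i)$, where each cost $f_i$ is Lipschitz, and convex in the player's own decision. Flåm (1995, Section 2) notes that (1.2) holds if $F(x,x)-F(x,y)$ is convex in $x$. Such games are decomposable: take $H(x,y)=F(x,x)$, for which $W_H=0$. ∎

**Variational inequalities.** Let $F(x,y)=\langle m(x),y-x\rangle$ with $m$ continuous and pseudomonotone, so that (1.2) holds. Here $W_F(x,y,u)=\langle m(x)-m(y),u-y\rangle$. Hence $F$ is decomposable, with $K=0$, if $m$ is Hölder continuous with any exponent. ∎

**Moving kinks.** Let $F(x,y)=\|y-T(x)\|$ with $T:X\to E$ continuous. Condition (1.2) reads $\|T(x)-x^*\|\le\|T(x)-x\|$. The point where $F(x,\cdot)$ fails to be differentiable moves with $x$. Such problems fall under Theorem 2, and one of them drives the counterexample in Proposition 2. ∎

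## 3. ALGORITHMS

Fix a differentiable convex function $\psi$ on an open convex set containing $X$, with Bregman distance

$$D(x,y):=\psi(x)-\psi(y)-\langle\psi'(y),x-y\rangle .$$

From an arbitrary $x^0\in X$, we predict and then update:

$$x^{k+}\in\delta_k\text{-argmin}\{\alpha_kF(x^k,x)+D(x,x^k):x\in X\},\tag{3.1}$$

$$x^{k+1}\in\varepsilon_k\text{-argmin}\{\theta_k\alpha_kF(x^{k+},x)+D(x,x^k):x\in X\}.\tag{3.2}$$

Here $\alpha_k,\theta_k\in(0,1]$, and $\varepsilon$-argmin is the set of feasible points whose value is within $\varepsilon$ of the minimum. Flåm's process is the case $\theta_k\equiv1$. The tolerances are nonnegative deterministic numbers with

$$\sum_k\delta_k<\infty,\qquad\sum_k\varepsilon_k^{1/2}<\infty.\tag{3.3}$$

For the predictions this is weaker than the requirement $\sum_k\delta_k^{1/2}<\infty$ of Flåm (1995).

The $\theta_k$ are deterministic and the $\alpha_k$ are random. Approximate minimizers may be selected in any measurable way that does not look at future draws. Formally, for some filtration $(\mathcal F_k)$, the point $x^k$ is $\mathcal F_k$-measurable, while $\alpha_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. We use two rules.

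**The Pareto rule.** With $U_0,U_1,\dots$ independent and uniform on $(0,1)$, let

$$\alpha_k=\min\Big\{1,\frac{a_k}{\sqrt{U_k}}\Big\},\qquad a_k=\frac1{\sqrt{k+16}\,\log(k+16)}.\tag{3.4}$$

Then $\alpha_k$ has density $2a_k^2/\alpha^3$ on $(a_k,1)$ and an atom of mass $a_k^2$ at $1$. So, for every Borel function $\varphi\ge0$,

$$\mathbb E[\alpha_k^2\varphi(\alpha_k)]=a_k^2\Big(\varphi(1)+2\int_0^{\ell_k}\varphi(e^{-s})\,ds\Big),\qquad\ell_k:=\log\frac1{a_k}\ge2.\tag{3.5}$$

This identity explains the rule. Both the gain and the possible loss in a stage carry the weight $\alpha_k^2$, and that weight is spread evenly over a growing range of logarithmic scales.

**The block rule.** Let $\omega$ be a nondecreasing function with $\omega(0+)=0$. Put $A_0=1$, and choose successively $A_j\in(0,A_{j-1}/2]$ with $\omega(A_j)\le2^{-j}A_{j-1}$. Let $N_J=\sum_{j=1}^JA_j^{-2}$. Divide the stages into consecutive blocks $J=1,2,\dots$ of lengths $\lceil N_J/J^2\rceil$. In block $J$, draw the steps independently, with

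$$\mathbb P(\alpha_k=A_j)=\frac{A_j^{-2}}{N_J}\quad(1\le j\le J),\qquad\theta_k=\frac1{\log(J+2)}.\tag{3.6}$$

For variational inequalities, the exact process with $\theta_k\equiv1$ is the extragradient method of Korpelevich (1976) or, for general $\psi$, the mirror-prox method of Nemirovski (2004). Several ways around Lipschitz-type conditions are known.

- The closest in scope are the methods of Flåm & Ruszczyński (2008) for convex–concave games and of Quoc, Muu & Nguyen (2008) for pseudomonotone problems. They obtain convergent iterates by replacing (3.2) with a subgradient projection, in the latter case after a line search.
- The subgradient method of Santos & Scheimberg (2011) needs no search, but assumes a paramonotonicity property that bilinear games generally lack.
- The universal mirror-prox method of Stonyakin et al. (2022) treats nonsmooth monotone operators, with guarantees for averages of the iterates.
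- Dang & Lan (2015), Wang, Liu & Yang (2025) and Ou, Themelis & Latafat (2026) treat variational inequalities whose operator is continuous but not globally Lipschitz.

So nonsmooth equilibrium problems can already be solved by other algorithms. What is new here, to our knowledge, is convergence of the two proximal steps themselves, with step sizes that can all be drawn before the run. Updates shorter than predictions were used by Hsieh et al. (2020) to control noise. Random steps have served other purposes in minimization (Altschuler & Parrilo 2024; Zhang & Cutkosky 2024).

## 4. CONVERGENCE

In this section *the standing assumptions on $F$, the saddle property (1.2) and the tolerance condition (3.3) are in force*. We also assume that, for some $\mu,L>0$,

$$D(x,y)\ge\frac\mu2\|x-y\|^2,\qquad\|\psi'(x)-\psi'(y)\|\le L\|x-y\|\qquad(x,y\in X).\tag{4.1}$$

Consequently $D(x,y)\le\frac L2\|x-y\|^2$. Write

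$$d=\operatorname{diam}X,\qquad c=M/\mu+\sqrt{2/\mu},\qquad g(x)=F(x,x)-\min_{z\in X}F(x,z).$$

The gap $g$ is continuous and nonnegative, and it vanishes exactly at the equilibria.

For a continuous $K:X\times X\to\mathbb R$, a point $x\in X$ and $t>0$, put

$$R^K_x(y,u)=K(y,u)-K(y,x)-K(x,u)+K(x,x),$$

and define three *defects* at scale $t$:

$$b_K(x,t)=\frac{\max W_K(x,y,u)}t,\qquad b^0_K(x,t)=\frac{\max W_K(x,y,x)}t,\qquad\rho_K(x,t)=\frac{\max R^K_x(y,u)}t .$$

The maxima are over $y,u\in X$ within distance $t$ of $x$. The defects are nonnegative and subadditive in $K$. They are upper semicontinuous, hence Borel, in $(x,t)$. From $|W_F(x,y,u)|\le2M\|u-y\|$ we get $b_F^0\le b_F\le4M$.

Let $K^\circ(y,u):=-K(u,y)$. Direct substitution gives

$$W_K(x,y,u)=R_x^K(y,y)+R_x^{K^\circ}(u,y),$$

and the last term vanishes when $u=x$. Therefore

$$b_K^0\le\rho_K,\qquad b_K\le\rho_K+\rho_{K^\circ}.\tag{4.2}$$

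We need four lemmas. The first is standard (cf. Chen & Teboulle 1993).

**Lemma 1.** *Let $h$ be convex and $N$-Lipschitz on $X$, let $x\in X$, and let $p$ minimize $h+D(\cdot,x)$ over $X$. Then, for all $z\in X$,*

$$h(p)-h(z)\le\langle\psi'(p)-\psi'(x),z-p\rangle=D(z,x)-D(z,p)-D(p,x).\tag{4.3}$$

*Moreover $\|p-x\|\le N/\mu$, and every $\varepsilon$-minimizer $q$ satisfies $\|q-p\|\le\sqrt{2\varepsilon/\mu}$.*

**Proof.** Compare $p$ with $p+\tau(z-p)$, use the convexity of $h$, and let $\tau\downarrow0$. This gives the inequality in (4.3). The equality is the three-point identity. Taking $z=x$ gives $\mu\|p-x\|^2\le N\|p-x\|$. Taking $z=q$ gives $D(q,p)\le\varepsilon$. ∎

**Lemma 2** (One stage). *There are $\sigma,C>0$, depending only on $\mu,L,M,d$, such that for every equilibrium $x^*$,*

$$D(x^*,x^{k+1})\le D(x^*,x^k)-\sigma\theta_k\alpha_k^2g(x^k)^2+C\big[\delta_k+\varepsilon_k^{1/2}+\alpha_k^2e_k(x^k,\alpha_k)\big].\tag{4.4}$$

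*Here one may take*

*(i) $e_k(x,\alpha)=b_F(x,c\alpha)$ if $\theta_k=1$;*

*(ii) $e_k(x,\alpha)=b_F^0(x,c\alpha)+\theta_k^2$ for any $\theta_k\in(0,1]$.*

**Proof.** Drop the index $k$ and write $x=x^k$, $y=x^{k+}$, $x'=x^{k+1}$. Let $p$ and $u$ be the exact minimizers in (3.1) and (3.2), respectively. By (4.3) and (1.2),

$$D(x^*,x)-D(x^*,u)\ge\theta\alpha[F(y,u)-F(y,y)]+D(u,x)=:\Delta .$$

Since $y$ is $\delta$-optimal, every $v\in X$ satisfies $\alpha[F(x,v)-F(x,y)]+D(v,x)\ge D(y,x)-\delta$. Equivalently,

$$\alpha[F(y,v)-F(y,y)]+D(v,x)\ge D(y,x)-\delta-\alpha W_F(x,y,v).\tag{4.5}$$

If $\theta=1$, the choice $v=u$ gives

$$\Delta\ge D(y,x)-\delta-\alpha W_F(x,y,u).\tag{4.6}$$

For general $\theta$, note that

$$\theta\alpha[F(y,u)-F(y,x)]+D(u,x)\ge-\theta\alpha M\|u-x\|+\frac\mu2\|u-x\|^2\ge-\frac{\theta^2\alpha^2M^2}{2\mu}.$$

Adding $\theta$ times (4.5) with $v=x$ gives

$$\Delta\ge\theta\big[D(y,x)-\delta-\alpha W_F(x,y,x)\big]-\frac{\theta^2\alpha^2M^2}{2\mu}.\tag{4.7}$$

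*The mixed differences.* By Lemma 1, $y$ and $u$ lie within $c\max\{\alpha,\sqrt\delta\}$ of $x$. If $\delta\le\alpha^2$, then

$$\alpha W_F(x,y,u)\le c\alpha^2b_F(x,c\alpha),\qquad\alpha W_F(x,y,x)\le c\alpha^2b_F^0(x,c\alpha).$$

If $\delta>\alpha^2$, both left-hand sides are at most $4Mc\,\alpha\sqrt\delta\le4Mc\,\delta$.

*The gain.* By (4.3), $\alpha[F(x,p)-F(x,z)]\le Ld\|p-x\|$ for all $z\in X$. Also $\alpha[F(x,x)-F(x,p)]\le M\|p-x\|$. Hence $\alpha g(x)\le(Ld+M)\|p-x\|$, and

$$D(y,x)\ge\frac\mu4\|p-x\|^2-\frac\mu2\|y-p\|^2\ge\sigma\alpha^2g(x)^2-\delta,\qquad\sigma:=\frac{\mu}{4(Ld+M)^2}.$$

*The update error.* By the three-point identity and Lemma 1,

$$D(x^*,x')-D(x^*,u)=D(u,x')+\langle\psi'(u)-\psi'(x'),x^*-u\rangle\le\tfrac32Ld\sqrt{2\varepsilon/\mu}.$$

Combining these estimates with (4.6) proves (i), and with (4.7) proves (ii). ∎

**Lemma 3.** *Suppose that, with $e_k$ as in Lemma 2,*

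$$\sum_k\theta_k\,\mathbb E\alpha_k^2=\infty,\qquad\sum_k\ \sup_{x\in X}\mathbb E[\alpha_k^2e_k(x,\alpha_k)]<\infty.\tag{4.8}$$

*Then $\{x^k\}$ converges almost surely to an equilibrium.*

**Proof.** Let $Z_k\ge0$ be the last term of (4.4). It does not depend on $x^*$. Since $\alpha_k$ is independent of $x^k$, conditions (3.3) and (4.8) give $\mathbb E\sum_kZ_k<\infty$. Sum (4.4) for one fixed equilibrium, take expectations, and use independence again. This yields

$$\mathbb E\sum_k\theta_k(\mathbb E\alpha_k^2)\,g(x^k)^2<\infty .$$

So, with probability one, $\sum_kZ_k<\infty$ and $\liminf_kg(x^k)=0$.

Fix such an outcome. By compactness, a subsequence of $\{x^k\}$ tends to an equilibrium $x^*$. Inequality (4.4) holds along the path for all equilibria, so

$$D(x^*,x^l)\le D(x^*,x^k)+\sum_{j\ge k}Z_j\qquad(l\ge k).$$

The right-hand side tends to zero along the subsequence. By (4.1), $x^l\to x^*$. ∎

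In (4.8) the supremum over $x$ stands outside the expectation. This matters: in the first example of Section 2, $\sup_xb_F(x,t)$ stays away from zero as $t\downarrow0$.

The next lemma is the key estimate. It is a uniform, quantitative relative of the fact that directional derivatives of a finite saddle function split into a sum of partial ones (Rockafellar 1970, Theorem 35.6). Counting bad scales by means of a bounded monotone quantity is the principle of quantitative differentiation; see Cheeger (2012).

**Lemma 4** (Few bad scales). *Let $K:X\times X\to\mathbb R$ be continuous, and convex and $N$-Lipschitz in its second argument, with $N>0$. Put*

$$\omega_K(t)=\max\{|K(y,v)-K(x,v)|:x,y,v\in X,\ \|y-x\|\le t\}.$$

*For each $x\in X$ there is a nondecreasing function $G_x:(0,\infty)\to[0,1]$ such that*

$$\rho_K(x,t)\le8N\,[G_x(T)-G_x(t)]^{1/(n+1)}+\frac{2\omega_K(t)}T\qquad(0<t\le T).\tag{4.9}$$

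*If $K$ is also $N$-Lipschitz in its first argument, then, with $\kappa=1/(2n+2)$,*

$$\int_0^\ell\rho_K(x,ce^{-s})\,ds\le10N\ell^{1-\kappa}\qquad(x\in X,\ \ell\ge2).\tag{4.10}$$

**Proof.** Extend $K$ to $X\times E$ by

$$K(y,v):=\min_{p\in X}\{K(y,p)+N\|v-p\|\}.$$

The extension is convex and $N$-Lipschitz in $v$. It still satisfies $|K(y,v)-K(x,v)|\le\omega_K(t)$ when $\|y-x\|\le t$.

Fix $x$ and put

$$Q_t(v)=\frac{K(x,x+tv)-K(x,x)}t .$$

This quotient is nondecreasing in $t$, is $N$-Lipschitz in $v$, and vanishes at $v=0$. Let $\bar Q_t$ be its mean over the ball $\|v\|\le2$. Then $|\bar Q_t|\le2N$, so

$$G_x(t):=\frac12+\frac{\bar Q_t}{4N}$$

is nondecreasing with values in $[0,1]$.

Take $y\in X$ with $\|y-x\|\le t$, and $u=x+tv\in X$ with $\|v\|\le1$. By convexity of $K(y,\cdot)$,

$$\frac{K(y,u)-K(y,x)}t\le\frac{K(y,x+Tv)-K(y,x)}T\le Q_T(v)+\frac{2\omega_K(t)}T .$$

Thus

$$\frac{R_x^K(y,u)}t\le\gamma+\frac{2\omega_K(t)}T,\qquad\gamma:=Q_T(v)-Q_t(v)\in[0,2N].$$

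The function $Q_T-Q_t$ is nonnegative and $2N$-Lipschitz. It is therefore at least $\gamma/2$ on the ball of radius $\gamma/(4N)\le1/2$ about $v$. Comparing volumes,

$$G_x(T)-G_x(t)\ge\frac1{4N}\cdot\frac\gamma2\Big(\frac\gamma{8N}\Big)^n=\Big(\frac\gamma{8N}\Big)^{n+1}.$$

This proves (4.9).

For (4.10), take $t=ce^{-s}$ and $T=\ell t$. The last term of (4.9) is then at most $2N/\ell$. A shift of variable gives

$$\int_0^\ell[G_x(\ell ce^{-s})-G_x(ce^{-s})]\,ds=\int_{-\log\ell}^0G_x(ce^{-s})\,ds-\int_{\ell-\log\ell}^{\ell}G_x(ce^{-s})\,ds\le\log\ell .$$

By Jensen's inequality, the integral in (4.10) is at most $8N\ell\,(\ell^{-1}\log\ell)^{1/(n+1)}+2N$. Since $\log\ell\le\sqrt\ell$, the claim follows. ∎

**Theorem 1** (Convergence under equal steps). *Suppose $F$ is decomposable. Let $\theta_k\equiv1$, and let $\alpha_k$ follow the Pareto rule (3.4). Then, for every $x^0\in X$, the process (3.1–2) converges almost surely to an equilibrium.*

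**Proof.** Write $F=K+H$ as in the definition. By (4.2) and (1.3),

$$b_F\le\rho_K+\rho_{K^\circ}+b_H,\qquad b_H(x,t)\le3^{1+\nu}\Lambda t^\nu .$$

Both $K$ and $K^\circ$ are Lipschitz, and convex in their second argument, so (4.10) applies to both. Also $\int_0^\infty b_H(x,ce^{-s})\,ds$ is bounded uniformly in $x$.

Put $k'=k+16$, and note that $\ell_k$ is of exact order $\log k'$. By (3.5) and $b_F\le4M$,

$$\sup_{x\in X}\mathbb E[\alpha_k^2b_F(x,c\alpha_k)]=O(a_k^2\ell_k^{1-\kappa})=O\Big(\frac1{k'(\log k')^{1+\kappa}}\Big),\tag{4.11}$$

which is summable. On the other hand,

$$\mathbb E\alpha_k^2=a_k^2(1+2\ell_k)\asymp\frac1{k'\log k'},\tag{4.12}$$

which is not summable. Apply Lemma 3 with choice (i) of Lemma 2. ∎

Both customary step regimes fail on this class, already for $\psi=\|\cdot\|^2/2$, exact subproblems and steps in $(0,1]$. Square-summable steps fail for a rotation, as the proof of Proposition 2 will show. Steps with $\alpha_k\ge\alpha>0$ fail for $m(x)=\operatorname{sign}(x)|x|^{1/2}$ on $[-1,1]$, started at $x^0>0$. Indeed, $0<x^k\le\alpha_k^2$ gives $x^{k+}\le0$, and so $x^{k+1}\ge x^k$. If $x^k>\alpha_k^2$, then $0<x^{k+}<x^k$, and so $x^{k+1}>0$. The iterates therefore cannot tend to the only equilibrium, $0$.

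Concavity of $K$ was used only to control $\rho_{K^\circ}$. Shortening the update removes the need for it.

**Theorem 2** (Convergence under shortened updates). *For every $x^0\in X$, the process (3.1–2) converges almost surely to an equilibrium in each of the following cases.*

*(a) $F$ is Lipschitz on $X\times X$, the steps follow the Pareto rule (3.4), and $\theta_k=1/\log\log(k+16)$.*

*(b) The steps and the factors $\theta_k$ follow the block rule (3.6), built from any $\omega\ge\omega_F$ that is nondecreasing with $\omega(0+)=0$.*

Since $F$ is uniformly continuous, such an $\omega$ always exists.

**Proof.** We use choice (ii) of Lemma 2, together with $b_F^0\le\rho_F$.

(a) By (4.10) with $K=F$, estimate (4.11) holds with $b_F^0$ in place of $b_F$. By (4.12),

$$\sum_k\theta_k\mathbb E\alpha_k^2=\infty,\qquad\sum_k\theta_k^2\mathbb E\alpha_k^2<\infty .$$

So (4.8) holds.

(b) Cutting a segment of $X$ into $\lceil c\rceil$ equal pieces shows that

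$$\omega_F(cA_j)\le\lceil c\rceil\omega(A_j)\le\lceil c\rceil2^{-j}A_{j-1}.$$

Apply (4.9) with $K=F$, $t=cA_j$ and $T=cA_{j-1}$. The increments of $G_x$ sum to at most one. Hölder's inequality therefore gives, for all $x\in X$,

$$\sum_{j=1}^Jb_F^0(x,cA_j)\le8MJ^{n/(n+1)}+\frac{2\lceil c\rceil}c .$$

For $k$ in block $J$ we have $\mathbb E[\alpha_k^2\varphi(\alpha_k)]=N_J^{-1}\sum_{j=1}^J\varphi(A_j)$. Since $N_J\ge4^J\ge J^2$, the length of the block lies between $N_J/J^2$ and $2N_J/J^2$. Hence block $J$ contributes at least $1/(J\log(J+2))$ to the first series in (4.8). To the second it contributes at most

$$O\big(J^{-1-1/(n+1)}\big)+\frac2{J\log^2(J+2)} .$$

Again (4.8) holds, and Lemma 3 completes the proof. ∎

It is essential in Theorem 2 that the steps move up as well as down. The next result is proved path by path, so it also covers adaptive rules that never increase the step.

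**Proposition 2** (Failure of nonincreasing steps). *There are a problem of saddle type in $\mathbb R^6$, with $F$ Lipschitz, and a starting point with the following property. Let $\psi=\|\cdot\|^2/2$ and $\delta_k=\varepsilon_k=0$. For every nonincreasing sequence $\alpha_k\in(0,1]$ and every sequence $\theta_k\in(0,1]$, the process (3.1–2) fails to converge to an equilibrium.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. Put $A=-2+i$ and

$$X=\{(r,s,w)\in\mathbb C^3:|r|\le2,\ |s|\le4,\ |w|\le1\},$$

$$F\big((r,s,w),(r',s',w')\big)=\langle ir,r'\rangle+|s'-As|-\frac{|s|}4\langle(1+i)w,w'\rangle .$$

This function is Lipschitz, and convex in its second argument.

At an equilibrium, $r$ minimizes $\langle ir,\cdot\rangle$ over a disc, which forces $r=0$. Likewise $s$ is the projection of $As$ on a disc, which forces $s=0$. So the equilibria are the points $(0,0,w)$. For each of them and each $x=(r,s,w)\in X$,

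$$F(x,x^*)-F(x,x)\le\big(\sqrt5-\sqrt{10}+\sqrt2/2\big)|s|\le0 .$$

Thus (1.2) holds. Start at $(1,1,1)$ and write $\beta_k=\theta_k\alpha_k$. Each subproblem separates into three coordinates.

*The coordinate $r$.* Without constraints,

$$r^{k+}=(1-i\alpha_k)r^k,\qquad r^{k+1}=(1-\alpha_k\beta_k-i\beta_k)r^k .$$

The last factor is nonzero, and its modulus lies between $1-\alpha_k\beta_k$ and $1$. So these points are feasible. If $\sum_k\alpha_k\beta_k<\infty$, then $r^k\not\to0$ and we are done. From now on assume $\sum_k\alpha_k\beta_k=\infty$.

*The coordinate $s$.* Suppose $0<|s^k|\le3$. Without constraints, the prediction moves from $s^k$ towards $As^k$ by the distance $\alpha_k$, stopping there if it arrives. The update moves likewise from $s^k$ towards $As^{k+}$, by the distance $\beta_k$. Hence

$$s^{k+}=(1+\lambda(A-1))s^k,\qquad\lambda=\min\Big\{1,\frac{\alpha_k}{\sqrt{10}\,|s^k|}\Big\},$$

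$$s^{k+1}=qs^k,\qquad q=1+\tau\big[(5\lambda-3)+i(1-5\lambda)\big]\quad\text{for some }\tau\in[0,1].$$

Since $\beta_k\le\alpha_k$,

$$\lambda=1\quad\text{or}\quad|q-1|\le\sqrt{10}\,\lambda.\tag{4.13}$$

If $\lambda\le1/5$, then $|q-1|<1$ and $\operatorname{Re}(q-1)\le-|q-1|/2$, so $|q|\le1$. If $\lambda>1/5$, then $|s^k|<2$. In both cases $|s^{k+1}|\le3$ and $|s^{k+}|\le4$, so the unconstrained points are feasible.

The equation $q=0$ would require $\lambda=1/5$ and $|q-1|=1$, contrary to (4.13). The pairs $(\lambda,\tau)\in[0,1]^2$ satisfying (4.13) form a compact set. Therefore $|q|\ge\eta$ for an absolute constant $\eta>0$, and $0<|s^k|\le3$ for all $k$ by induction.

If $\lambda=1$, then $\operatorname{Re}q\ge1$. If $\lambda<1$, then $|s^k|>\alpha_k/\sqrt{10}$. Because $\alpha_{k+1}\le\alpha_k$, it follows that

$$\frac{|s^{k+1}|}{\alpha_{k+1}}\ge\min\Big\{\frac{|s^k|}{\alpha_k},\frac\eta{\sqrt{10}}\Big\}.$$

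So $\inf_k|s^k|/\alpha_k>0$. The segment $[1,A]$ misses the origin, so also $\inf_k|s^{k+}|/\alpha_k>0$. Consequently the numbers $h_k:=\beta_k|s^{k+}|/4\in(0,1]$ have infinite sum.

*The coordinate $w$.* If $|w^k|=1$, then $w^{k+}=e^{i\phi}w^k$ for some $\phi\in[0,\pi/4)$. The point $w^{k+1}$ is the projection on the unit disc of

$$\big[1+h_k(1+i)e^{i\phi}\big]w^k .$$

The bracket has real part in $[1,2]$ and imaginary part at least $h_k$. So $w^{k+1}$ arises from $w^k$ by a counterclockwise turn through an angle between $\arctan(h_k/2)$ and $\pi/2$. These angles have infinite sum, and $\{w^k\}$ does not converge. ∎

When $F$ itself satisfies (1.3), no randomness is needed: Lemma 3 applies to $\alpha_k=(k+1)^{-1/2}$ and $\theta_k\equiv1$, whatever the values of $\Lambda$ and $\nu>0$.

Proposition 2 concerns the class of Theorem 2(a), and nonincreasing steps only. We leave open whether a single deterministic sequence can replace (3.4) in Theorem 1, and whether a nonmonotone one can do so in Theorem 2(a).
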